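# A short proof of the robust interpretation of model predictive control

Claude

*Autonomous unpublished manuscript*

## Abstract

Keehan, Philpott, and Anderson study the sale of a stock of goods at independent, identically distributed prices, with no purchasing and a strictly convex, differentiable storage cost whose value and slope vanish at zero. Their main theorem gives the distributionally robust policy when each price sample may be moved by at most $\theta$. It implies that each model predictive control decision is a robust decision for some $\theta$. We give a short, self-contained proof under the same assumptions. An elementary inequality with two cases determines the optimal sale directly from the dynamic programming recursion, without using convexity or subdifferentials of the value function. Integrating this policy over the price then identifies the worst-case distribution.

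## 1 Introduction

A seller who holds stock $x$, is offered a unit price $p$, and cannot buy more goods faces the recursion

$$V(x,p)=\min_{0\le u\le x}\left\{-pu+C(x-u)+\mathbb{E}_\mu[V(x-u,q)]\right\}. \tag{1}$$

Here $u$ is the quantity sold, $C$ is the storage cost, and the next price $q$ has distribution $\mu$. Model Predictive Control (MPC) simplifies (1) by replacing $q$ with its mean.

Keehan, Philpott, and Anderson (n.d.), henceforth KPA, show that this simplification can be read as a form of distributional robustness. They solve (1) in their Theorem 3, solve a robust version in their Theorem 4, and match the robust decision to the MPC decision in their Corollary 3. We prove all three statements without using any of their results. Their separate analysis of a model with purchasing is not considered here.

KPA verify a candidate policy through first-order conditions. They appeal to convexity of the recursion, compute subdifferentials of $V$ in two regions, pass these through the expectation, and solve a fixed-point relation for the expected subdifferential. They then locate the worst-case distribution by amending policies one sample at a time. A later paper (Keehan, Philpott, and Anderson, 2025, Proposition 2) gives a discounted policy formula for compactly supported prices, after drawing on general dynamic programming theory for continuity and concavity of the value function. (This description is based on its main text; we have not seen the appendix containing its proofs.)

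Our starting point comes from the classical house-selling problem, where a single item costs $k$ per period to keep and the reservation price $r$ solves $\mathbb{E}[(q-r)_+]=k$ (MacQueen and Miller, 1960; see also Ferguson and Klass, 2010). David and Levi (2001) study several indivisible units with holding costs. The reservation price equation says that the expected gain from an opportunity to sell equals the cost of waiting for it. The same identity holds for (1). What we add is a comparison of this gain at two stock levels, valid for each realised price, whose expectation is the optimality condition.

### 1.1 The model

As in KPA, we assume that:

- The cost $C:[0,\infty)\to\mathbb{R}$ is strictly convex and differentiable, with derivative $c$ and $C(0)=c(0)=0$.
- The price distribution $\mu$ has a finite mean.

Thus $c$ is continuous and strictly increasing. We set $c^{-1}(t)=\infty$ if $t$ exceeds every value of $c$.

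A *solution* of (1) is any function $V:[0,\infty)\times\mathbb{R}\to\mathbb{R}$ for which the equation holds as written, with the expectations finite and the minima attained. Adding a constant to a solution gives another solution. When comparing distributions we therefore write $V_\mu$ for a solution with $V_\mu(0,\cdot)=0$. This convention, that an empty inventory costs nothing, is implicit in KPA's reading of $V$ as an optimal cost.

The paper proceeds in three steps. Firstly, we state the robust problem and rearrange (1). Secondly, we prove the three results of KPA. Lastly, we check that $V_\mu$ exists for bounded prices, which KPA take as given.

## 2 Supporting theory

Let $\xi_1,\dots,\xi_N$ be price samples with empirical measure $\mathbb{P}_0$ and mean $\bar\xi$, and let $\delta_\zeta$ denote the point mass at $\zeta$. The MPC decision is the minimiser in (1) for $\mu=\delta_{\bar\xi}$. For a radius $\theta\ge0$, the uncertainty set is

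$$\mathbb{P}_\theta=\left\{\frac1N\sum_{i=1}^N\delta_{\zeta_i}\;:\;|\zeta_i-\xi_i|\le\theta\text{ for all }i\right\},$$

and the robust problem of KPA is

$$R(x,p)=\min_{0\le u\le x}\left\{-pu+C(x-u)+\max_{\mu\in\mathbb{P}_\theta}\mathbb{E}_\mu[V_\mu(x-u,q)]\right\}. \tag{2}$$

We abbreviate $g_\mu(p)=\mathbb{E}_\mu[(q-p)_+]$.

Given a solution $V$ of (1), let $F(z)=C(z)+\mathbb{E}_\mu[V(z,q)]$ be the cost of carrying stock $z$ into the next period. In terms of the stock retained, (1) reads

$$V(x,p)=\min_{0\le z\le x}\{F(z)-p(x-z)\}. \tag{3}$$

The gain from an opportunity to sell at price $q$ while holding stock $z$ is

$$D(z,q):=F(z)-V(z,q)=\max_{0\le y\le z}\{F(z)-F(y)+q(z-y)\}.$$

The choice $y=z$ and the definition of $F$ give, respectively,

$$D(z,q)\ge0\qquad\text{and}\qquad\mathbb{E}_\mu[D(z,q)]=C(z). \tag{4}$$

## 3 Selling without purchasing

**Theorem 1** (KPA, Theorem 3). *Under the assumptions of Section 1.1, for any solution $V$ of (1), the minimiser in (1) is unique and equals*

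$$u(x,p)=\left(x-c^{-1}(\mathbb{E}_\mu[(q-p)_+])\right)_+.$$

*Proof.* Let $u$ be any minimiser and put $w=x-u$. By (3),

$$F(w)-F(s)\le-p(w-s)\qquad\text{for all }s\in[0,x]. \tag{5}$$

We claim that for every $z\in[0,x]$ and every price $q$,

$$D(w,q)-D(z,q)\le(q-p)_+(w-z). \tag{6}$$

Let $y\in[0,w]$ attain the maximum in $D(w,q)$. If $q>p$ and $y\le z$, then $y$ is also feasible in $D(z,q)$, so (5) with $s=z$ gives

$$D(w,q)-D(z,q)\le F(w)-F(z)+q(w-z)\le(q-p)(w-z).$$

Otherwise $q\le p$ or $y>z$. Then $D(z,q)\ge0$ and (5) with $s=y$ give

$$D(w,q)-D(z,q)\le(q-p)(w-y)\le(q-p)_+(w-z).$$

This proves (6).

Taking expectations in (6) and using (4) yields $C(w)-C(z)\le g_\mu(p)(w-z)$. Hence $w$ minimises the strictly convex function $C(z)-g_\mu(p)z$ on $[0,x]$, so $w=\min\{x,c^{-1}(g_\mu(p))\}$. □

The seller therefore behaves as if there were a single period in which each stored unit earns $g_\mu(p)$. The assumptions on $C$ enter only in the last sentence of the proof.

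Discounting needs one more line. If the expectation in (1) and in $F$ is multiplied by $\beta\in(0,1)$, then (5) and (6) are unchanged, while $C(z)=\beta\,\mathbb{E}_\mu[D(z,q)]+(1-\beta)F(z)$. Combining these shows that $w$ minimises $C(z)-\big(\beta g_\mu(p)-(1-\beta)p\big)z$ on $[0,x]$. This recovers the formula of Keehan, Philpott, and Anderson (2025, Proposition 2) for any solution of the discounted recursion.

### 3.1 Robustification and model predictive control

Since the policy is known at every price, we can recover the value function by integration. This step is the envelope argument familiar from Myerson (1981) and Milgrom and Segal (2002), and we include its proof.

**Theorem 2** (KPA, Theorem 4). *Let $C$ be as in Section 1.1. For every feasible $u$, the inner maximum in (2) is attained at $\nu=\frac1N\sum_{i=1}^N\delta_{\xi_i-\theta}$. The unique minimiser in (2) is*

$$u_\theta(x,p)=\left(x-c^{-1}(\mathbb{E}_{\mathbb{P}_0}[(q-\theta-p)_+])\right)_+.$$

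*Proof.* Fix $x\ge0$ and $\mu=\frac1N\sum_i\delta_{\zeta_i}\in\mathbb{P}_\theta$. By (3) and Theorem 1, the minimum

$$W(p):=V_\mu(x,p)+px=\min_{0\le z\le x}\{F(z)+pz\}$$

is attained at $w(p)=\min\{x,c^{-1}(g_\mu(p))\}$. For prices $s<t$, using each minimiser at the other price gives

$$(t-s)\,w(t)\le W(t)-W(s)\le(t-s)\,w(s).$$

Summing over a partition of $[p,t]$ places $W(t)-W(p)$ between the lower and upper Riemann sums of the monotone function $w$. It therefore equals $\int_p^t w(s)\,ds$. Once $t\ge\max_i\zeta_i$ we have $w(t)=0$ and $W(t)=F(0)=0$, so

$$V_\mu(x,p)=-px-\int_p^\infty\min\{x,c^{-1}(g_\mu(s))\}\,ds. \tag{7}$$

Since $\zeta_i\ge\xi_i-\theta$, we have $g_\mu\ge g_\nu$, and (7) gives $V_\mu\le V_\nu$. Also, $V_\nu$ is non-increasing in the price because $u\ge0$ in (1). Hence

$$V_\mu(x,\zeta_i)\le V_\nu(x,\zeta_i)\le V_\nu(x,\xi_i-\theta).$$

Averaging over $i$ shows that $\mathbb{E}_\mu[V_\mu(x,q)]\le\mathbb{E}_\nu[V_\nu(x,q)]$ at every stock level $x$. As $\nu\in\mathbb{P}_\theta$, the minimisation in (2) is the minimisation in (1) for $\nu$, and Theorem 1 gives its solution. □

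The link with MPC now follows by KPA's own intermediate value argument.

**Corollary 1** (KPA, Corollary 3). *In the setting of Theorem 2, for each price $p$ there is a radius $\theta\ge0$ such that $u_\theta(x,p)$ is the MPC decision for every $x\ge0$.*

*Proof.* By Theorem 1 with $\mu=\delta_{\bar\xi}$, the MPC decision is $(x-c^{-1}((\bar\xi-p)_+))_+$. The function $\theta\mapsto\mathbb{E}_{\mathbb{P}_0}[(q-\theta-p)_+]$ is continuous, is at least $(\bar\xi-p)_+$ at $\theta=0$ by Jensen's inequality, and vanishes for large $\theta$. It therefore equals $(\bar\xi-p)_+$ for some $\theta\ge0$, and Theorem 2 completes the proof. □

## 4 Existence of the value function

The results above, like those of KPA, concern a given solution of (1). Formula (7) shows that there is at most one $V_\mu$ for each $\mu\in\mathbb{P}_\theta$. For completeness we show that there is one. The construction treats each infinitesimal unit as a separate house-selling problem, in the spirit of the single-unit decompositions of inventory theory (Muharremoglu and Tsitsiklis, 2008).

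**Proposition 1.** *If $C$ is as in Section 1.1 and $\mu$ has bounded support, then (1) has a solution with $V(0,\cdot)=0$.*

*Proof.* The function $g_\mu$ is continuous, tends to infinity as $p\to-\infty$, and decreases strictly until it reaches zero at the top of the support. So for each $y>0$ there is a unique $r(y)$ with $g_\mu(r(y))=c(y)$. The function $r$ is decreasing, and is bounded on each interval $(0,x]$. Define

$$V(x,p)=-\int_0^x\max\{p,r(y)\}\,dy.$$

Since $\mathbb{E}_\mu[\max\{q,r(y)\}]=r(y)+c(y)$, Fubini's theorem gives $C(z)+\mathbb{E}_\mu[V(z,q)]=-\int_0^z r(y)\,dy$. The objective in (1) at $u=x-z$ is thus

$$-\int_0^z r(y)\,dy-\int_z^x p\,dy\;\ge\;V(x,p).$$

Because $r$ is decreasing, some $z\in[0,x]$ has $r\ge p$ on $(0,z)$ and $r\le p$ on $(z,x)$. This $z$ gives equality. □

## 5 Conclusion

The optimal sale in (1) follows from taking the expectation of the single inequality (6). Integrating the policy gives (7), from which the worst-case distribution can be read off. This proves the robust policy formula of KPA, and their interpretation of MPC, directly from the undiscounted recursion.

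## References

David, Israel and Ofer Levi (2001). "Asset-selling problems with holding costs". In: *International Journal of Production Economics* 71.1–3, pp. 317–321.

Ferguson, Thomas S. and Michael J. Klass (2010). "House-Hunting Without Second Moments". In: *Sequential Analysis* 29, pp. 236–244.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). *Model predictive control and distributionally robust stochastic dynamic programming*. Manuscript.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). *On the Out-of-Sample Performance of Stochastic Dynamic Programming and Model Predictive Control*. arXiv:2506.23097.

MacQueen, J. and R. G. Miller, Jr. (1960). "Optimal Persistence Policies". In: *Operations Research* 8.3, pp. 362–380.

Milgrom, Paul and Ilya Segal (2002). "Envelope Theorems for Arbitrary Choice Sets". In: *Econometrica* 70.2, pp. 583–601.

Muharremoglu, Alp and John N. Tsitsiklis (2008). "A Single-Unit Decomposition Approach to Multiechelon Inventory Systems". In: *Operations Research* 56.5, pp. 1089–1103.

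Myerson, Roger B. (1981). "Optimal Auction Design". In: *Mathematics of Operations Research* 6.1, pp. 58–73.
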